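# Characterizing zero unique information in linear convolution-closed systems through branching processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bivariate partial information decomposition (PID) splits the information that two sources carry about a message into unique, redundant and synergistic parts. It has an analytical solution whenever one unique information is zero. Goswami and Merkley used this fact for discrete stable distributions and, through data thinning, for convolution-closed distributions. We determine how far their method extends when the message is the convolution parameter. The sources are $X\sim\mu_M$ and $Y\sim\mu_{\gamma M}$, where $(\mu_t)$ is a convolution semigroup on $[0,\infty)$ and $\gamma\in(0,1)$ is a gain. We assume that the semigroup is integer-valued or has an absolutely continuous part, and that the message is rich (a positive density on a half-line suffices).

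We prove that $Y$ has zero unique information at all gains if and only if the semigroup is stable under a subcritical branching process. The same holds for $X$ with an increasing branching process. In every other case, both unique informations are positive at all gains close to one. The criterion is an explicit sign test. It gives analytical PID for negative binomial, generalized Poisson, gamma and inverse Gaussian systems, and a Tweedie family of power $p>1$ passes it exactly when $p\ge 3/2$. We also construct, for each irrational gain, systems with a finite message in which each unique information is arbitrarily close to half the message entropy.

## 1 Introduction

Partial information decomposition [1] describes how information about a message $M$ is shared between two sources $X$ and $Y$. In the widely used BROJA definition [2], the unique information (UI) terms solve an optimization problem over joint distributions. Analytical solutions are therefore valuable, both in applications and as ground truth for estimators.

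The Gaussian case is well understood [3, 4], and a closed form for multivariate Gaussians has recently been given [5]. For other parametric families, the main tool is to simulate one source from the other, which makes one UI term zero. This was done for Poisson and multinomial systems in [6], and for many more families by Goswami and Merkley [7].

Two results of [7] concern sources whose convolution parameters are proportional. Their Theorem 6 treats *linear convolution-closed systems*, provided that the data thinning kernel of [8] does not depend on the message. Their Theorem 4 treats discrete stable laws by a separate construction.

Suppose that the message is the convolution parameter itself, such as a firing rate, an exposure time or a gamma shape. Among integer-valued families, only the Poisson family then meets the proviso (Appx. F). The discrete stable laws show that the proviso is not necessary. So does the thinning of the gamma shape in [9], which handles gains $1/K$ for integer $K$. This raises the question: *for which convolution-closed families can one source be simulated from the other, by any channel at all?*

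Our answer involves laws that are stable under branching. They were introduced by van Harn, Steutel and Vervaat [10] and developed in [11, 12]. In that literature, the branching operation is given in advance or derived from associativity and distributivity axioms [12], and the sufficiency half of our theorem uses the same construction. The main new result is the converse. We start from arbitrary Markov kernels, with no additivity, semigroup property, completeness or moment assumption, and show that a branching process must exist.

Our contributions are:

1. For regular non-negative families and rich messages, we characterize when a UI term vanishes at all gains. We show that otherwise both terms are positive at all gains near one (Sec. 3).
2. We apply the criterion to well-known families and obtain explicit minimizers. In one example, the source with the *larger* parameter has no unique information (Sec. 4).
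3. We show three ways in which the method fails: a second unknown parameter, an arbitrarily small rate of bounded bursts added to a Poisson source, and an example where both UI terms are nearly maximal (Sec. 5).

## 2 Background

**Notation**: Let $\mathbb N_0=\{0,1,\dots\}$. For a measure $\kappa$ on $\mathbb R$, its mass is $|\kappa|$ and its *transform* is $\hat\kappa(\lambda)=\int e^{-\lambda x}\kappa(dx)$. Convolution is denoted by $*$, and $\mu K$ is the output law of a Markov kernel $K$ with input law $\mu$. A function on $(0,\infty)$ is *completely monotone* if it is the transform of a positive (possibly zero) measure on $[0,\infty)$.

**PID background**: Let $\Delta_P$ be the set of laws of $(M,X,Y)$ that have the same $(M,X)$ and $(M,Y)$ marginals as $P$. Following [2],

$$UI(M;Y\backslash X)=\inf_{Q\in\Delta_P}I_Q(M;Y|X),\tag{1}$$

and $UI(M;X\backslash Y)$ is defined symmetrically. If (1) is zero and $I_P(M;[X,Y])<\infty$, the other terms are

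$$RI=I_P(M;Y),\qquad UI(M;X\backslash Y)=I_P(M;X)-I_P(M;Y),\qquad SI=I_P(M;Y|X).\tag{2}$$

**Convolution-closed distributions**: A *family* is a collection $(\mu_t)_{t>0}$ of laws on $[0,\infty)$ with $\mu_s*\mu_t=\mu_{s+t}$ and $\mu_1\ne\delta_0$. Every family has a Lévy–Khintchine representation [13]:

$$\hat\mu_t(\lambda)=e^{-t\psi(\lambda)},\qquad \psi(\lambda)=b_0\lambda+\int_{(0,\infty)}(1-e^{-\lambda x})\,\nu(dx).$$

It is *compound Poisson* if $b_0=0$ and $|\nu|<\infty$. The central quantity in this work is

$$\Psi=\psi/\psi'.$$

This function is positive and real-analytic on $(0,\infty)$, and $\Psi(0+)=0$. Concavity of $\psi$ gives $\Psi(\lambda)\ge\lambda$.

A family is *regular* if it is of one of the following two types.

(i) *Count type*: all $\mu_t$ live on $\mathbb N_0$, and the support of $\nu$ has greatest common divisor one. Such families are compound Poisson, and every lattice family rescales to one. We set $\mathcal S=\mathbb N_0$ and let $\ell$ be counting measure.

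(ii) *Spread-out type*: some $\mu_t$ has a non-zero absolutely continuous part. We set $\mathcal S=[0,\infty)$ and let $\ell$ be Lebesgue measure.

**Branching processes**: A *branching mechanism on $\mathbb N_0$* is a function

$$\Phi(\lambda)=q(e^{\lambda}-1)+\sum_{k\ge1}\pi_k(e^{-k\lambda}-1),\qquad q,\pi_k\ge0,\quad \sum_k\pi_k<\infty.\tag{3}$$

It describes individuals that independently die at rate $q$ and produce $k$ further individuals at rate $\pi_k$. A *branching mechanism on $[0,\infty)$* is a function $\Phi$ with $\Phi(0+)=0$ and $\Phi''$ completely monotone. Integrating twice gives the usual Lévy–Khintchine form.

Each mechanism defines a possibly explosive Markov branching process $Z$ on its state space [14, Ch. III; 15, Ch. 12]. For $\lambda>0$,

$$\mathbb E[e^{-\lambda Z_\tau}\mid Z_0=x]=e^{-xv_\tau(\lambda)},\qquad \partial_\tau v_\tau=-\Phi(v_\tau),\qquad v_0(\lambda)=\lambda.\tag{4}$$

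We call a regular family *contracting* if $\Psi$ is a branching mechanism on $\mathcal S$, and *expanding* if $-\Psi$ is one. The process is subcritical in the first case and increasing in the second. The contracting count families are the $\mathcal F$-stable laws of [10]; see [12, Theorem 1].

## 3 A necessary and sufficient condition for zero unique information

We first record that constructing a Markov chain is the only way to obtain zero UI. For finite alphabets this is [2, Lemma 6].

**Proposition 1.** *Let $M,X,Y$ take values in Euclidean spaces. Then $UI(M;Y\backslash X)=0$ if and only if $\Delta_P$ contains a Markov chain $M\to X\to Y$. Equivalently, some kernel $K$ satisfies $P(X|M{=}m)K=P(Y|M{=}m)$ for almost every $m$ under the law of $M$.*

*Proof.* See Appx. A. $\square$

**Linear rate system**: Given a family, a message $M>0$ and a gain $\gamma\in(0,1)$, let

$$P(X|M{=}m)=\mu_m,\qquad P(Y|M{=}m)=\mu_{\gamma m}.\tag{5}$$

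The dependence between $X$ and $Y$ given $M$ is arbitrary. We call $M$ *rich* if at least one of the following holds.

(R1) Lebesgue measure on some half-line $(t_0,\infty)$ is absolutely continuous with respect to the law of $M$.

(R2) The family is compound Poisson, and the support of $M$ has a finite accumulation point.

For example, a message that is uniform on any interval is rich for every count family.

**Theorem 1.** *Consider the system (5) with a regular family and a rich message.*

*(a) The following are equivalent:*

- *(i) $UI(M;Y\backslash X)=0$ for every $\gamma\in(0,1)$;*
- *(ii) $UI(M;Y\backslash X)=0$ along some sequence $\gamma_n\uparrow1$;*
- *(iii) the family is contracting.*

*In this case, a minimizer of (1) is given by $Y=Z_{\log(1/\gamma)}$, where $Z$ has mechanism $\Psi$ and $Z_0=X$.*

*(b) The same equivalence holds with $UI(M;X\backslash Y)$ and "expanding". In this case $X$ is obtained from $Y$ by running the process with mechanism $-\Psi$ for time $\log(1/\gamma)$.*

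*(c) If the family is neither contracting nor expanding, there is $\gamma_0<1$ such that both UI terms are positive for every $\gamma\in(\gamma_0,1)$.*

*(d) No count family is expanding. A family is both contracting and expanding exactly when $\psi(\lambda)=c\lambda^\alpha$ with $c>0$ and $0<\alpha<1$.*

*Proof.* See Appx. B. $\square$

The difficulty in the converse is that a kernel satisfying $\mu_tK=\mu_{\gamma t}$ need not be unique, so we cannot solve for it. Instead we take $\gamma=1-\varepsilon$ and average the displacement $y-x$ over inputs $x$ of order $1/\varepsilon$. The renewal theorem shows that this average has a limit determined by $\Psi$ alone. Positivity of the kernel then forces $\Psi''$ to be the transform of a positive measure. Averaging a kernel is a classical device for translation experiments [16]. Our system has no translation symmetry, and the renewal theorem takes its place.

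## 4 Computing PID for well-known families

### 4.1 PID of affine contracting systems

**Corollary 1.** *Let the family be contracting and let $M>0$ be arbitrary. Suppose $P(X|M)=\mu_{aM+b}$ and $P(Y|M)=\mu_{cM+d}$, where $a\ge c>0$, $b,d\ge0$ and $ad\ge bc$. Then $UI(M;Y\backslash X)=0$.*

*Proof.* By (12) in Appx. B, running the branching process from $X$ for time $\log(a/c)$ produces the conditional law $\mu_{cM+bc/a}$. Add an independent sample from $\mu_{d-bc/a}$, where $\mu_0=\delta_0$. $\square$

Theorem 4 of [7] is the case in which the branching process has only deaths.

### 4.2 Applying the criterion

In Table 1, $z=e^{-\lambda}$ and $0<\rho<1$. For count families, the test is whether $\Psi$ has the form (3). The calculations are in Appx. F.

| Family | $\psi$ | Test | Verdict |
|---|---|---|---|
| Discrete stable, $0<\alpha\le1$ | $(1-z)^\alpha$ | all $\pi_k=0$ | contracting |
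| Negative binomial, size $t$ | $\log\frac{1-\rho z}{1-\rho}$ | $\pi_k=\frac{\rho^k}{k(k+1)}$ | contracting |
| Pólya–Aeppli | $\frac{1-z}{1-\rho z}$ | $\pi_1=\frac{\rho}{1-\rho}$, others zero | contracting |
| Generalized Poisson | $1-B$, where $B=ze^{\rho(B-1)}$ | all $\pi_k>0$ | contracting |
| Neyman type A | $1-e^{-\rho(1-z)}$ | $\pi_2<0$ | neither |
| Tweedie, $p>1$, $\alpha=\frac{p-2}{p-1}$ | $\frac{(1+\lambda)^\alpha-1}{\alpha}$ | $\Psi''=\frac{1-\alpha}{(1+\lambda)^{1+\alpha}}$ | contracting if $p\ge\frac32$, otherwise neither |
| Stable with drift, $0<\alpha<1$ | $\lambda+\lambda^\alpha$ | $-\Psi''$ completely monotone | expanding |

Table 1: The criterion for several families. The Tweedie row includes the gamma family ($p=2$, with $\psi=\log(1+\lambda)$) and the inverse Gaussian family ($p=3$).

The minimizers are explicit. For the negative binomial family, replace each of the $X$ counts independently by a random number of counts with generating function

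$$\frac{1-(1-\rho)^{1-\gamma}(1-\rho z)^\gamma}{\rho}.$$

For the gamma family, draw $Y$ so that $\mathbb E[e^{-\lambda Y}|X]=\exp\{-X((1+\lambda)^\gamma-1)\}$.

We do not claim these individual branching operations as new. For instance, the Pólya–Aeppli case corresponds to [12, Example 2], and the negative binomial operation is among the expectation-thinning operators of [17].

## 5 Systems in which both unique informations are positive

### 5.1 A second unknown parameter

A gamma system has zero UI when the message is its rate [7], and also when the message is its shape (Table 1). The next result shows that the message cannot be both.

**Theorem 2.** *Let $(\mu^\theta_t)$ be regular families of one common type, depending measurably on a Euclidean parameter $\theta$. Let $M=(T,\theta)$, where for almost every $\theta$ the conditional law of $T$ is rich for $(\mu_t^\theta)$. Let $P(X|M)=\mu^\theta_T$ and $P(Y|M)=\mu^\theta_{\gamma T}$. Unless the exponents $\psi_\theta$ are almost surely multiples of one function, both UI terms are positive for all $\gamma<1$ close enough to one.*

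*Proof.* See Appx. C. $\square$

### 5.2 Poisson sources with rare bursts

**Theorem 3.** *Consider (5) with a rich message and a count family whose Lévy measure is $\nu=\sum_{k=1}^D\nu_k\delta_k$. Assume $D\ge2$, $\nu_D>0$ and $\nu_1>\sum_{k\ge2}k\nu_k$. Then both UI terms are positive for every $\gamma\in(0,1)$.*

*Proof.* See Appx. D. $\square$

Thus an arbitrarily small rate of spike doublets destroys the Poisson result at every gain. Geometrically distributed bursts, which give the Pólya–Aeppli family, preserve it.

### 5.3 Nearly maximal unique informations

The two UI terms sum to at most $H(M)$, so the smaller is at most $H(M)/2$. Linear rate systems come arbitrarily close to this bound.

**Theorem 4.** *Let $\gamma\in(0,1)$ be irrational, let $N\ge2$, and let $\delta>0$. There are a count family with two jump sizes and a message uniform on $N^2$ points for which both UI terms of (5) are at least $\log N-\delta$.*

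*Proof.* See Appx. E. $\square$

## 6 Discussion and Limitations

When the message is the convolution parameter, Poisson thinning and the discrete stable construction of [7] are instances of one operation, namely branching. For regular families and rich messages, Theorem 1 shows that no other construction can produce zero UI at all gains for an additional family.

**Limitations and Future Work**: We treat scalar, non-negative, infinitely divisible families. The binomial family and real-valued or vector-valued families lie outside this setting. The converse needs a rich message and gives no explicit value of $\gamma_0$.

Two restrictions in Theorem 1 cannot be removed, as Appx. F shows. A singular non-lattice family can have zero UI at all gains although $\pm\Psi$ is not a mechanism. A regular family that fails the test can also have zero UI at a gain away from one. We do not classify these exceptions. Finally, positivity of both UI terms rules out the Markov chain method, but it does not rule out closed forms obtained in other ways.

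## A Proof of Proposition 1

A Markov chain in $\Delta_P$ gives the value zero in (1).

Conversely, suppose $Q_n\in\Delta_P$ and $I_{Q_n}(M;Y|X)\to0$. Define $R_n=P(dm,dx)\,Q_n(dy|x)$. Then $I_{Q_n}(M;Y|X)=D(Q_n\|R_n)$, so Pinsker's inequality gives $\|Q_n-R_n\|_{TV}\to0$. The $Q_n$ have fixed marginals and are therefore tight. Along a subsequence, $Q_n$ and $R_n$ converge weakly to the same $Q\in\Delta_P$.

Take bounded continuous functions $f(m)$ and $g(x,y)$, and put $\bar f(x)=\mathbb E_P[f(M)|X=x]$. Under each $R_n$,

$$\mathbb E[f(M)g(X,Y)]=\mathbb E[\bar f(X)g(X,Y)].$$

All these laws have the same $X$-marginal $P_X$. Approximating $\bar f$ in $L^1(P_X)$ by bounded continuous functions therefore passes the identity to $Q$. Hence $M\to X\to Y$ is a Markov chain under $Q$, and $K=Q(dy|x)$ is the required kernel. Any such kernel in turn defines a Markov chain in $\Delta_P$. $\square$

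## B Proof of Theorem 1

### B.1 Standard results used

**(S1) Renewal theorem** [18, Sec. XI.1]. Let $\omega$ be a law on $[0,\infty)$ with mean $m\in(0,\infty)$, and let $U=\sum_{n\ge1}\omega^{*n}$. Then $U$ is finite on bounded sets. If $\omega$ lives on $\mathbb N_0$ with span one, then $U(\{x\})\to1/m$. If $\omega$ is non-lattice and $w$ is continuous and exponentially decaying on $[0,\infty)$, then $(w*U)(x)\to m^{-1}\int w$.

**(S2) Continuity theorem.** Suppose transforms of positive measures on $\mathbb R$ are finite on an open interval and converge there pointwise to a finite limit. Then the limit is the transform of a positive measure on that interval. (After tilting at an interior point, the bounds on either side give tightness and uniform integrability.)

**(S3) Boundary singularity** [19, Ch. II, Theorem 5b, applied to each half-line]. The transform of a positive measure cannot be continued analytically through a finite endpoint of its interval of convergence.

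**(S4) Bounded Bernstein functions** [13, Ch. 3]. If $\Theta$ is bounded, $\Theta(0+)=0$ and $\Theta'$ is completely monotone, then $\Theta(\lambda)=\int(1-e^{-\lambda x})\Pi(dx)$ for a finite positive measure $\Pi$ on $(0,\infty)$.

### B.2 Lemmas

Throughout this subsection the family is regular.

**Lemma 1.** *There is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$, the measure $V=\int_0^\infty e^{t\psi(\lambda)}\mu_t\,dt$ is finite on bounded sets and satisfies*

$$V(dx)=F(dx)+g(x)e^{\lambda x}\ell(dx),\tag{6}$$

*where $F$ is a finite positive measure, $g\ge0$, and $g(x)\to1/\psi'(\lambda)$ as $x\to\infty$.*

*Proof.* The tilted laws $\tilde\mu_t(dx)=e^{t\psi(\lambda)-\lambda x}\mu_t(dx)$ form a convolution semigroup with means $t\psi'(\lambda)$. Let $\omega=\int_0^\infty e^{-t}\tilde\mu_t\,dt$, which has mean $\psi'(\lambda)$. Since $\omega^{*n}=\int_0^\infty \frac{t^{n-1}e^{-t}}{(n-1)!}\tilde\mu_t\,dt$, we have

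$$e^{-\lambda x}V(dx)=\sum_{n\ge1}\omega^{*n}(dx)=U(dx).$$

For a count family, (S1) now gives (6) with $F=0$.

For a spread-out family, some $\mu_{h/2}$ dominates $f_0(x)\,dx$, where $f_0\ge0$ is bounded, compactly supported and has positive integral. Hence

$$\mu_h=f(x)\,dx+\beta,$$

where $f=f_0*f_0$ is bounded and continuous, and $\beta\ge0$ has $|\beta|<1$. Every $\mu_t$ with $t\ge h$ has an absolutely continuous part, so $\omega$ is non-lattice.

Choose $\lambda_0$ with $e^{h\psi(\lambda_0)}|\beta|<1$, and put $r=e^{h\psi(\lambda)}$. The measures

$$S=\sum_{n\ge0}r^n\beta^{*n},\qquad W=\int_0^h e^{t\psi(\lambda)}\mu_t\,dt$$

are finite. We have $V=W+r\mu_h*V$. Solving this equation by taking transforms at arguments above $\lambda$ gives

$$V=S*W+r\,(S*f*V)(x)\,dx.$$

This is (6) with $F=S*W$ and $g=w*U$, where $w(x)=re^{-\lambda x}(S*f)(x)$. The function $w$ is continuous and $O(e^{-\lambda x})$. Since $r\hat\mu_h(\lambda)=1$,

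$$\int w=\frac{r\hat f(\lambda)}{1-r\hat\beta(\lambda)}=1.$$

Now (S1) gives $g(x)\to1/\psi'(\lambda)$. $\square$

**Lemma 2.** *Let $\sigma\in\{1,-1\}$ and $\varepsilon_n\downarrow0$. Suppose that kernels $K_n$ on $\mathcal S$ satisfy*

$$\mu_tK_n=\mu_{(1-\sigma\varepsilon_n)t}\quad\text{for Lebesgue-almost every }t>t_0.\tag{7}$$

*Then, for $0<\lambda<\lambda_0$ and $s>\Psi(\lambda)$,*

$$L_n(s,\lambda):=\varepsilon_n\iint e^{-s\varepsilon_ny}\,e^{-\lambda(y-x)}K_n(x,dy)\,\ell(dx)\longrightarrow\frac1{s-\sigma\Psi(\lambda)}.\tag{8}$$

*Moreover, $\sigma\Psi''=\hat\kappa$ on $(0,\infty)$ for a positive measure $\kappa$ on $\mathbb R$.*

*Proof.* Put $u_n(x)=\int e^{-(\lambda+s\varepsilon_n)y}K_n(x,dy)$. Then $0\le u_n\le1$ and $L_n=\varepsilon_n\int u_n(x)e^{\lambda x}\ell(dx)$. By (7), for almost every $t>t_0$ we have $e^{t\psi(\lambda)}\int u_n\,d\mu_t=e^{-tD_n}$, where

$$D_n=(1-\sigma\varepsilon_n)\psi(\lambda+s\varepsilon_n)-\psi(\lambda)=\varepsilon_n\psi'(\lambda)\big(s-\sigma\Psi(\lambda)\big)+O(\varepsilon_n^2).$$

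In particular, $D_n>0$ for large $n$. Times $t\le t_0$ contribute a bounded amount to $\int u_n\,dV$. Therefore

$$\varepsilon_n\int u_n\,dV=O(\varepsilon_n)+\frac{\varepsilon_ne^{-t_0D_n}}{D_n}\longrightarrow\frac1{\psi'(\lambda)(s-\sigma\Psi(\lambda))}.\tag{9}$$

Fix $\delta\in(0,1)$, and choose $R$ so that $|\psi'(\lambda)g(x)-1|\le\delta$ for $x>R$. Because $u_n\le1$, the measure $F$ and the region $x\le R$ contribute $O(\varepsilon_n)$ to (9). The same region contributes $O(\varepsilon_n)$ to $L_n$. By (6),

$$(1-\delta)L_n-O(\varepsilon_n)\le\psi'(\lambda)\,\varepsilon_n\int u_n\,dV\le(1+\delta)L_n+O(\varepsilon_n).$$

Letting $n\to\infty$ and then $\delta\to0$ proves (8).

Next let $J=(\lambda_0/3,2\lambda_0/3)$ and $s>\sup_J\Psi$. The function $L_n(s,\cdot)$ is the transform of a positive measure, namely the image of $\varepsilon_ne^{-s\varepsilon_ny}K_n(x,dy)\ell(dx)$ under $(x,y)\mapsto y-x$. For large $n$ it is finite at both endpoints of $J$, and hence on $J$.

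By (S2), $G_s=1/(s-\sigma\Psi)$ is the transform of a positive measure on $J$. Differentiating twice multiplies that measure by a square, so

$$s^2G_s''=\frac{s^2\sigma\Psi''}{(s-\sigma\Psi)^2}+\frac{2s^2(\Psi')^2}{(s-\sigma\Psi)^3}$$

is also such a transform. Let $s\to\infty$ and apply (S2) again. This gives $\sigma\Psi''=\hat\kappa$ on $J$ with $\kappa\ge0$. Since $\Psi$ is real-analytic on $(0,\infty)$, (S3) extends the identity to all $\lambda>0$. $\square$

**Lemma 3.** *Let $\sigma\in\{1,-1\}$. If $\sigma\Psi''=\hat\kappa$ on $(0,\infty)$ for a positive measure $\kappa$ on $\mathbb R$, then $\sigma\Psi$ is a branching mechanism on $\mathcal S$.*

*Proof.* All asymptotics below are for $\lambda\to\infty$.

**Case 1: $\kappa((-\infty,0))=0$.** Then $\sigma\Psi$ is a mechanism on $[0,\infty)$, and $\Psi=O(\lambda^2)$. A count family has $\psi\to|\nu|$ and $\psi'=O(e^{-\lambda})$, so its $\Psi$ grows exponentially. The family is therefore spread out, as required.

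**Case 2: $\kappa((-\infty,0))>0$.** Now $\sigma\Psi\to+\infty$ at least exponentially, which forces $\sigma=1$. Since $(\log\psi)'=1/\Psi$, the function $\psi$ is bounded and $\psi'$ decays exponentially. Hence the family is compound Poisson and $h=\min\operatorname{supp}\nu>0$. Rescaling $x$ preserves the hypothesis on $\Psi$, so we work in units where $h=1$. We show that $\nu$ then lives on the integers and that $\Psi$ has the form (3).

Let $\bar\nu=\nu/|\nu|$. Then

$$\frac1\Psi=\hat\eta,\qquad\text{where }\ \eta=\big(x\,\bar\nu(dx)\big)*\sum_{n\ge0}\bar\nu^{*n}.\tag{10}$$

The measure $\eta$ is positive, it dominates $x\,\bar\nu(dx)$, and $\min\operatorname{supp}\eta=1$. In particular, $\hat\eta(\lambda)=O(e^{-\lambda})$.

*Step 1: on $(-\infty,0)$, the measure $\kappa$ is a single atom.* Fix $\delta\in(0,1)$, and let $\Pi_\delta$ be the restriction of $x^{-2}\kappa(dx)$ to $(-\infty,-\delta]$. The second derivative of $\Psi-\hat\Pi_\delta$ is $O(e^{\delta\lambda})$, so $\Psi=\hat\Pi_\delta+O(e^{\delta\lambda})$. Multiplying by $\hat\eta$ gives

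$$\widehat{\Pi_\delta*\eta}\,(\lambda)=1+O(e^{-(1-\delta)\lambda}).$$

Thus the positive measure $\Pi_\delta*\eta$ has a unit atom at $0$ and no other mass below $1-\delta$. Its support is the closure of $\operatorname{supp}\Pi_\delta+\operatorname{supp}\eta$. It follows that $\min\operatorname{supp}\Pi_\delta=-1$, that $\Pi_\delta$ has no mass on $(-1,-\delta)$, and that $\eta$ has no mass on $(1,2-\delta)$.

Since $\delta$ is arbitrary, there is $q>0$ such that $\kappa$ equals $q\delta_{-1}$ on $(-\infty,0)$ and $\eta$ equals $q^{-1}\delta_1$ on $[1,2)$. By (10), $\Psi=qe^\lambda+O(1)$.

*Step 2: the remaining part is finite.* Let $\Theta(\lambda)=q(e^\lambda-1)-\Psi(\lambda)$. By Step 1, $\Theta$ is bounded, $\Theta(0+)=0$, and $-\Theta''$ is completely monotone. A bounded concave function on $(0,\infty)$ is non-decreasing, so $\Theta'$ is completely monotone. By (S4), there is a finite measure $\Pi\ge0$ on $(0,\infty)$ with

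$$\Psi(\lambda)=q(e^\lambda-1)+\int(e^{-\lambda x}-1)\,\Pi(dx).\tag{11}$$

*Step 3: $\Pi$ lives on the integers.* Write (11) as $\Psi=qe^\lambda(1-\hat H)$, where

$$H=q^{-1}\delta_1*\big((q+|\Pi|)\delta_0-\Pi\big)$$

is a finite signed measure on $[1,\infty)$. Expanding $1/\Psi$ as a geometric series for large $\lambda$ gives

$$\eta=q^{-1}\delta_1*\sum_{n\ge0}H^{*n}.$$

Split $H=H_0+H_1$ into its parts on and off the integers. Then $H_1\le0$. Suppose $H_1\ne0$, and put $r=\min\operatorname{supp}H_1$ and $A=[r,r+1)\setminus\mathbb Z$, so that $H_1(A)<0$.

For $n\ge2$, the measure $H_0^{*n}$ lives on the integers, and every other term of $(H_0+H_1)^{*n}$ lives on $[r+1,\infty)$. Hence $\eta(A+1)=q^{-1}H_1(A)<0$, contradicting $\eta\ge0$.

Therefore $H_1=0$. It follows that $\Pi$, $\eta$ and $\nu$ all live on the integers, and (11) has the form (3). In the original units the family is a lattice family of span $h$. Regularity then forces it to be of count type with $h=1$. $\square$

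### B.3 Formal proof of Theorem 1

Take $\sigma=1$ for statement (a) and $\sigma=-1$ for statement (b). The implication (i) ⇒ (ii) is immediate.

**Part 1: (iii) implies (i).** Let $Z$ have mechanism $\sigma\Psi$. By (4),

$$\partial_\tau\psi(v_\tau)=-\sigma\psi'(v_\tau)\Psi(v_\tau)=-\sigma\psi(v_\tau),$$

so $\psi(v_\tau(\lambda))=e^{-\sigma\tau}\psi(\lambda)$. In particular $v_\tau(0+)=0$, which means that $Z$ does not explode. If $Z_0\sim\mu_t$, then $\mathbb E e^{-\lambda Z_\tau}=e^{-t\psi(v_\tau(\lambda))}$. Hence, for every $t>0$,

$$Z_0\sim\mu_t\quad\Longrightarrow\quad Z_\tau\sim\mu_{e^{-\sigma\tau}t}.\tag{12}$$

Take $\tau=\log(1/\gamma)$. The transition kernel of $Z$ does not involve $t$. It maps $\mu_m$ to $\mu_{\gamma m}$ when $\sigma=1$, and $\mu_{\gamma m}$ to $\mu_m$ when $\sigma=-1$. This gives the required Markov chain in $\Delta_P$.

**Part 2: (ii) implies (iii).** Put $\varepsilon_n=1-\gamma_n$ if $\sigma=1$, and $\varepsilon_n=1/\gamma_n-1$ if $\sigma=-1$. Proposition 1 gives kernels $K_n$ with $\mu_mK_n=\mu_{\gamma_nm}$ or $\mu_{\gamma_nm}K_n=\mu_m$, respectively, for almost every $m$ under the law of $M$.

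Under (R1), this gives (7) directly. Under (R2), the map

$$t\mapsto\mu_t=e^{-t|\nu|}\sum_{k\ge0}\frac{t^k\nu^{*k}}{k!}$$

is entire in total variation norm. The kernel identity holds on the support of $M$ by continuity, and then for all $m>0$ by the identity theorem. So (7) holds in this case too.

Lemmas 2 and 3 now show that $\sigma\Psi$ is a mechanism on $\mathcal S$.

**Part 3: statements (c) and (d).** If no $\gamma_0$ exists, one of the two UI terms vanishes along a sequence $\gamma_n\uparrow1$. By (a) or (b), the family is then contracting or expanding. This proves (c).

Every function of the form (3) is bounded below, whereas $-\Psi(\lambda)\le-\lambda$. So no count family is expanding. If $\Psi$ and $-\Psi$ are both mechanisms on $[0,\infty)$, then $\Psi''=0$. Hence $\Psi=\lambda/\alpha$ and $\psi=c\lambda^\alpha$ for some $\alpha\in(0,1]$, and regularity excludes $\alpha=1$. Conversely, these stable laws have densities, and $\pm\lambda/\alpha$ are mechanisms. $\square$

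## C Proof of Theorem 2

Suppose that one UI term vanishes along a sequence $\gamma_n\uparrow1$. Proposition 1 gives kernels $K_n$ that do not depend on $(T,\theta)$. By Fubini's theorem and the argument in Part 2 above, there is a set of $\theta$ of probability one on which all the $K_n$ satisfy (7) for $(\mu_t^\theta)$, with $t_0$ depending on $\theta$.

The quantity $L_n(s,\lambda)$ in (8) does not involve $\theta$. For any two parameters $\theta,\theta'$ in this set, (8) therefore gives $\Psi_\theta=\Psi_{\theta'}$ near zero. By analyticity they agree everywhere. Thus $(\log\psi_\theta)'=(\log\psi_{\theta'})'$, and the two exponents are proportional. $\square$

## D Proof of Theorem 3

Rescale $t$ so that $|\nu|=1$, and put $B(z)=\sum_k\nu_kz^k$. Suppose one UI term is zero. As in Part 2 of Appx. B.3, analyticity in $t$ gives a kernel $K$ on $\mathbb N_0$ with $\mu_tK=\mu_{ct}$ for all $t>0$, where $c\in\{\gamma,1/\gamma\}$.

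Identify $\ell^1(\mathbb N_0)$ with the algebra of power series having absolutely summable coefficients. Then $K$ is a bounded linear map with $K(e^{t(B-1)})=e^{ct(B-1)}$. Comparing powers of $t$ gives

$$K\big((B-1)^n\big)=c^n(B-1)^n\qquad(n\ge0).$$

So $K$ is multiplicative on polynomials in $B$.

These polynomials are dense in $\ell^1$. Indeed, the hypothesis gives $|B'(z)-\nu_1|<\nu_1$ on a disc of radius $R>1$, so $B$ is injective there and has simply connected image. By Runge's theorem, there are polynomials $P_j$ converging locally uniformly to $B^{-1}$ on that image. Then $P_j(B(z))\to z$ uniformly on a disc of radius larger than one. Cauchy's estimates give convergence in $\ell^1$, and $z$ generates the algebra.

Hence $K$ is multiplicative on all of $\ell^1$. The series $G=K(z)$ is the generating function of $K(1,\cdot)$, and

$$B(G(z))=1+c\,(B(z)-1).$$

The right side has degree $D$, and both $B$ and $G$ have non-negative coefficients. Therefore $G(z)=1-a+az$ for some $a$. Leading coefficients give $a^D=c$, and derivatives at $z=1$ give $a=c$. Since $D\ge2$ and $c>0$, this forces $c=1$, a contradiction. $\square$

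## E Proof of Theorem 4

Let $T$ be a large integer and $R=T^2$. Let $\mu_t$ be the law of $A_t+RC_t$, where $A_t\sim\mathrm{Poisson}(Rt)$ and $C_t\sim\mathrm{Poisson}(t)$ are independent. Take independent $M_1,M_2$, uniform on $\{1,\dots,N\}$, and set

$$M=T+M_1+M_2/\gamma.$$

Since $\gamma$ is irrational, $M$ determines $(M_1,M_2)$. All limits below are for $T\to\infty$.

**Part 1: each source reveals one component.** For $t$ of order $T$, the variable $A_t/R-t$ has mean zero and variance $t/R\to0$. So, modulo one and up to an error that vanishes in probability,

$$X/R\equiv M_2/\gamma,\qquad Y/R-\gamma T\equiv\gamma M_1.$$

Each right side takes $N$ distinct values modulo one. By Fano's inequality, $I(M_2;X)\to\log N$ and $I(M_1;Y)\to\log N$.

**Part 2: each source hides the other component.** Write

$$A_{t+1}+RC_{t+1}=(A_{t+1}-R)+R\,(C_{t+1}+1).$$

The variables $A_{t+1}-R$ and $A_t$ have equal means. The means of $C_{t+1}+1$ and $C_t$ differ by two. In both pairs the variances tend to infinity and their ratio tends to one. The local limit theorem for Poisson laws therefore gives $\|\mu_{t+1}-\mu_t\|_{TV}\to0$ for $t$ of order $T$.

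Changing $M_1$ shifts the parameter of $X$ by an integer of size at most $N$. Changing $M_2$ does the same to the parameter of $Y$. Since $N$ is fixed, $I(M_1;X)\to0$ and $I(M_2;Y)\to0$.

**Conclusion.** For every $Q\in\Delta_P$,

$$I_Q(M;Y|X)\ge I_Q(M_1;Y|X)\ge I(M_1;Y)-I(M_1;X).$$

The right side does not depend on $Q$ and tends to $\log N$. The other UI term is bounded in the same way using $M_2$. $\square$

## F Calculations and additional examples

**Count families in Table 1.** Since $\Psi(0+)=0$, the form (3) holds exactly when $\Psi=qz^{-1}+\text{const}+\sum_{k\ge1}\pi_kz^k$ on $0<z<1$ with $q,\pi_k\ge0$. We use $d/d\lambda=-z\,d/dz$.

- *Discrete stable:* $\Psi=(z^{-1}-1)/\alpha$.
- *Negative binomial:* $\Psi=\frac{1-\rho z}{\rho z}\log\frac{1-\rho z}{1-\rho}$. The expansion $(1-w)\log(1-w)=-w+\sum_{k\ge1}\frac{w^{k+1}}{k(k+1)}$ gives the stated $\pi_k$, with $q=-\rho^{-1}\log(1-\rho)$.
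- *Pólya–Aeppli:* $\Psi=(z^{-1}-1-\rho+\rho z)/(1-\rho)$.
- *Generalized Poisson:* here $zB'=B/(1-\rho B)$, so $\Psi=1/B-1-\rho+\rho B$ and $q=e^\rho$. For $k\ge1$ and $j=\pm1$, Lagrange inversion gives $[z^k]B^j=\frac jk e^{-k\rho}\frac{(k\rho)^{k-j}}{(k-j)!}$. Hence
$$\pi_k=e^{-k\rho}\,\frac{\rho^kk^{k-1}}{k!}\Big(1-\frac{\rho k}{k+1}\Big)>0.$$
- *Neyman type A:* $\Psi=(e^{\rho(1-z)}-1)/(\rho z)$, so $\pi_2=-e^\rho\rho^2/6$.

**Spread-out families in Table 1.** For the Tweedie family,

$$\Psi=\frac{(1+\lambda)-(1+\lambda)^{1-\alpha}}{\alpha},$$

with $\Psi=(1+\lambda)\log(1+\lambda)$ at $\alpha=0$. Its second derivative $(1-\alpha)(1+\lambda)^{-1-\alpha}$ is positive, so the family is never expanding. It is completely monotone exactly when $\alpha\ge-1$, that is, when $p\ge3/2$.

For the stable family with drift,

$$\Psi=\lambda+\frac{1-\alpha}{\lambda^{-\alpha}+\alpha\lambda^{-1}}.$$

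The denominator is a Stieltjes function, and the reciprocal of a non-zero Stieltjes function is a Bernstein function [13, Theorem 7.3]. So $-\Psi''$ is completely monotone.

**Among count families, only Poisson thinning is free of the rate.** Write $\mu_t(\{x\})=e^{-t|\nu|}P_x(t)$, where $P_x(t)=\sum_n\nu^{*n}(\{x\})t^n/n!$. The thinning kernel in [7, Theorem 6] sends a possible value $x$ to $0$ with probability $P_x((1-\gamma)t)/P_x(t)$. Unless $P_x$ is a monomial, $\log P_x(e^u)$ is strictly convex in $u$, so this ratio is strictly decreasing in $t$. If $\nu$ has two atoms $j\ne k$, then $P_{jk}$ contains both $t^j$ and $t^k$.

**Regularity is needed.** Let $\nu=\delta_1+\delta_{\sqrt2}$. Then $X$ determines the number of jumps of each size, and binomial thinning of both numbers simulates $Y$ at every gain. However, $\Psi$ grows exponentially, so neither $\Psi$ nor $-\Psi$ is a mechanism on $[0,\infty)$. The family also lives on no lattice.

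**The restriction to gains near one is needed.** Let $\nu=\sum_{k\in\mathbb Z}2^{-k}\delta_{4^k}$. The characteristic function of $\mu_t$ has modulus at most $e^{-ct|\xi|^{1/2}}$ for some $c>0$, so the family has densities. Since $\psi(4\lambda)=2\psi(\lambda)$, the variable $X/4$ has conditional law $\mu_{M/2}$. Both UI terms therefore vanish at $\gamma=1/2$.

The ratio $\Psi(\lambda)/\lambda$ is unchanged under $\lambda\mapsto4\lambda$. If $\Psi$ were convex or concave, this ratio would be monotone and hence constant. That would make $\psi$ a power of $\lambda$, which is impossible because $\nu$ has atoms. So the family is neither contracting nor expanding.
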